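# A Short Analysis of Shifted Halpern Iteration for Multichain MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit value iteration for general (multichain) average-reward Markov decision processes. Zurek and Chen proved that Halpern iteration, shifted by an estimate of the optimal gain, has Bellman error and policy suboptimality of order $1/n$. Existing proofs treat the estimate as a perturbation and follow its error through the iteration. We show that this error analysis is unnecessary, because every step is exactly a convex combination of three points of one fixed box. The result is a self-contained proof of about a page, for the same algorithm, with smaller constants and with the span seminorm in place of the supremum norm. The same box gives a short proof of their theorem on discounted value iteration, and shows that the undiscounted algorithm also satisfies that guarantee.

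## 1 Introduction

Value iteration (VI) plans in a Markov decision process (MDP) by repeatedly applying the Bellman operator. Under the average-reward criterion this operator does not contract, and its iterates travel in the direction of the unknown optimal gain. In a multichain MDP the gain also varies between states, so a good policy must avoid moves that irreversibly lower it.

Zurek and Chen [2025] handle both difficulties with a two-phase method. Ordinary VI supplies a gain estimate and a warm start, and Halpern iteration is then applied to the Bellman operator minus the estimate. Their main theorem bounds the Bellman error of the output and the suboptimality of its greedy policy. This paper gives a simpler proof of that theorem. The simplification comes from the fact that the estimate and the warm start are built from the same vector.

### 1.1 Problem setup

Fix finite state and action sets $\mathcal S,\mathcal A$, rewards $r(s,a)\in[0,1]$, and transition probabilities written as row vectors $P_{sa}$. A policy is a map $\pi:\mathcal S\to\mathcal A$. It has a reward vector $r_\pi$, a transition matrix $P_\pi$, and a gain $\rho^\pi=\lim_{N}\frac1N\sum_{k<N}P_\pi^kr_\pi$. The optimal gain $\rho^\star$ satisfies $\rho^\star\ge\rho^\pi$ for every $\pi$.

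Vector inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the supremum norm. The span of $x$ is $\|x\|_{\rm sp}=\max x-\min x\le2\|x\|$.

**Bellman operators.** Let
$$\mathcal T^\pi(x)=r_\pi+P_\pi x,\qquad \mathcal T(x)(s)=\max_a\{r(s,a)+P_{sa}x\},\qquad \mathcal T_\gamma(x)=\mathcal T(\gamma x).$$
Both $\mathcal T^\pi$ and $\mathcal T$ are monotone and nonexpansive, and both commute with adding multiples of $\mathbf 1$. A policy $\pi$ is *greedy* for $x$ if $\mathcal T^\pi(x)=\mathcal T(x)$.

**Bellman equations.** The first optimality equation is $\max_aP_{sa}\rho^\star=\rho^\star(s)$. In particular $P_\pi\rho^\star\le\rho^\star$ for all $\pi$. The second has an *unmodified* and a *modified* form:
$$\max_{a:\,P_{sa}\rho^\star=\rho^\star(s)}\{r(s,a)+P_{sa}h\}=\rho^\star(s)+h(s)\quad\text{for all }s,\tag{1}$$
$$\mathcal T(h)=\rho^\star+h.\tag{2}$$
The two forms have a common solution, and the bias $h^{\pi^\star}$ of a Blackwell-optimal policy solves (1) [Puterman, 1994, Chapters 9–10].

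**Complexity parameters.** Call $(s,a)$ *gain-dropping* if $P_{sa}\rho^\star<\rho^\star(s)$. Let $\chi(s,a)$ be the indicator of such pairs, and let $\chi_\pi(s)=\chi(s,\pi(s))$. The gain-dropping times are
$$\mathsf T^\pi_{\rm drop}=\Big\|\sum_{k\ge0}P_\pi^k\chi_\pi\Big\|,\qquad \mathsf T_{\rm drop}=\max_\pi\mathsf T^\pi_{\rm drop}.$$
Let $\Delta$ be the least value of $\rho^\star(s)-P_{sa}\rho^\star$ over gain-dropping pairs. If there are none, then $\Delta=\infty$ and $\mathsf T_{\rm drop}=0$. Otherwise, summing $\Delta P_\pi^k\chi_\pi\le P_\pi^k\rho^\star-P_\pi^{k+1}\rho^\star$ over $k$ recovers the known bound $\mathsf T_{\rm drop}\le1/\Delta$.

### 1.2 Prior results and their proofs

Our target is the following result, which concerns Algorithm 1 of Section 3.

**Proposition 1.1** (Zurek and Chen [2025, Theorems 3.4 and 3.5]). *Let $h$ solve (1) and (2), let $n\ge1$, and set $D=\|h_0-h\|$ and $c_n=13+35/n+20/n^2$. The output of Algorithm 1 satisfies*
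$$\|\mathcal T(z_n)-z_n-\rho^\star\|\le\frac{c_n}{n}D,\qquad \|\rho^\star-\rho^{\widehat\pi}\|\le\frac{\frac{10}3\mathsf T_{\rm drop}+c_n}{n}D.$$
*The term containing $\mathsf T_{\rm drop}$ can be omitted when $n\ge4D/\Delta$.*

The original proof first bounds the error of the gain estimate. It then bounds the drift that this error causes in the iterates, and carries both bounds through a perturbed Halpern analysis. The policy guarantee additionally uses the Drazin inverse of $I-P_\pi$, an interpretation of its entries, and the classification of states as recurrent or transient.

The most compact later treatment we know of is by Wang and Atia [2026], who adapt the algorithm to robust MDPs. Their Lemma G.1 concerns Halpern iteration started at distance $D$ from a point with residual $e$. It bounds the distance to that point by $D+te/3$, and from this derives the residual bound $8D/(n+3)+4e/3$. In the present setting $e\le2D/n$, and undoing the shift costs another $e$. This gives the first bound of Proposition 1.1 with constant $38/3$, but it still requires estimating the perturbation and the drift.

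Zurek and Chen also analyze a discounted method, Algorithm 2 of Section 4, through a separate chain of reduction lemmas.

**Proposition 1.2** (Zurek and Chen [2025, Theorem 4.5]). *Let $h$ solve (1) and (2), and set*
$$M=\min\big\{\|h\|_{\rm sp},\ \|h^{\pi^\star}\|_{\rm sp}+(1+\|h^{\pi^\star}\|_{\rm sp})\mathsf T_{\rm drop}\big\}.\tag{3}$$
*For $n\ge2$, the output of Algorithm 2 satisfies $\|\rho^\star-\rho^{\widehat\pi}\|\le(\mathsf T_{\rm drop}+1)(71M+2)/(n-1)$.*

### 1.3 Our contributions

The central observation is identity (5), which confines the Halpern iterates to the box containing their starting point. Consequently we never bound the error of the gain estimate, and there is no drift to track. One chain of inequalities (Lemma 2.1) shows both that the box is preserved and that greedy actions lose little gain. Two telescoping sums (Lemma 2.2) replace the Markov chain theory.

Together with the classical bound on Halpern increments, which we prove in Lemma 3.1, these give Theorem 3.2 and Corollary 3.3. The corollary is Proposition 1.1 with $8$ in place of $c_n$ and $2$ in place of $10/3$. The same lemmas also lead to a sharper form of Proposition 1.2 (Theorem 4.2).

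## 2 Sensitivity analysis for greedy policies

Call vectors $\ell\le u$ a *barrier pair* if
$$\mathcal T(u)\le u+\rho^\star\qquad\text{and}\qquad \mathcal T^\mu(\ell)\ge\ell+\rho^\star\ \text{ for some policy }\mu\text{ with }P_\mu\rho^\star=\rho^\star.\tag{4}$$
Any solution of (2) meets the condition on $u$. Any solution of (1) meets the condition on $\ell$, with $\mu$ attaining the maximum in (1).

A barrier pair has *width* $W=\|u-\ell\|$ and determines the boxes
$$B_t=\{x:\ \ell+t\rho^\star\le x\le u+t\rho^\star\},\qquad t=0,1,2,\dots$$
Each box is convex and has diameter $W$, and $B_{t+1}=B_t+\rho^\star$.

**Lemma 2.1.** *If $z\in B_t$ and $\pi$ is greedy for $z$, then*
$$\mathcal T(z)\in B_{t+1}\qquad\text{and}\qquad t\,\|\rho^\star-P_\pi\rho^\star\|\le W.$$

Thus a policy that is greedy for a point of a late box loses little gain in one step. The next inequality converts this into a bound on long-run performance. It is Corollary 2.2 of Zurek and Chen [2025] for deterministic policies, and we prove it directly from the definitions.

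**Lemma 2.2.** *Every policy $\pi$ and every vector $z$ satisfy*
$$\|\rho^\star-\rho^\pi\|\le\mathsf T^\pi_{\rm drop}\,\|\rho^\star-P_\pi\rho^\star\|+\|\mathcal T^\pi(z)-z-\rho^\star\|.$$

## 3 Value iteration for multichain average-reward MDPs

### 3.1 Increments of Halpern iteration

We need one fact about Halpern iteration, a form of the estimate of Sabach and Shtern [2017]. It does not require the operator to have a fixed point.

**Lemma 3.1.** *Let $\mathcal L$ be nonexpansive and let $m\ge1$. Suppose that $(t+2)z_t=2z_0+t\mathcal L(z_{t-1})$ and $\|z_t-z_0\|\le W$ for $1\le t\le m$. Then $\|z_m-z_{m-1}\|\le 2W/(m+1)$.*

### 3.2 Absorbing the shift

**Algorithm 1** (Approximately Shifted Halpern Iteration, Zurek and Chen [2025]). The inputs are an integer $n\ge1$ and a vector $h_0$.

1. Apply $\mathcal T$ to $h_0$ a total of $n$ times to obtain $z_0=\mathcal T^{(n)}(h_0)$. Set $\widehat\rho=(z_0-h_0)/n$.
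2. For $t=1,\dots,n$, set $z_t=\frac2{t+2}z_0+\frac t{t+2}\big(\mathcal T(z_{t-1})-\widehat\rho\big)$.
3. Return $z_n$ and any policy $\widehat\pi$ that is greedy for $z_n$.

Subtracting $\widehat\rho$ only transfers some weight from $z_0$ to $h_0$. Indeed, substituting the definition of $\widehat\rho$ into step 2, and adding and subtracting $t\rho^\star$, gives
$$(t+2)\,z_t=\Big(2-\frac tn\Big)z_0+\frac tn\,\big(h_0+n\rho^\star\big)+t\,\big(\mathcal T(z_{t-1})-\rho^\star\big).\tag{5}$$
The three coefficients are nonnegative and sum to $t+2$. If $h_0\in B_0$ and $z_{t-1}\in B_n$, then all three vectors on the right lie in $B_n$. The second phase therefore never leaves $B_n$, and the preceding lemmas apply directly.

**Theorem 3.2.** *Let $(\ell,u)$ be a barrier pair of width $W$ with $\ell\le h_0\le u$. For every $n\ge1$, the output of Algorithm 1 satisfies*
$$\|\mathcal T(z_n)-z_n-\rho^\star\|\le\frac{4W}n,\qquad \|\rho^\star-\rho^{\widehat\pi}\|\le\frac{(\mathsf T^{\widehat\pi}_{\rm drop}+4)W}n.$$
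*Moreover, $\mathsf T^{\widehat\pi}_{\rm drop}=0$ whenever $n>W/\Delta$.*

Choosing both barriers to be translates of $h$ yields Proposition 1.1 with smaller constants.

**Corollary 3.3.** *If $h$ solves (1) and (2), then Theorem 3.2 holds with $W=\|h_0-h\|_{\rm sp}$. In particular, for all $n\ge1$ and all $h_0$,*
$$\|\mathcal T(z_n)-z_n-\rho^\star\|\le\frac8n\|h_0-h\|,\qquad \|\rho^\star-\rho^{\widehat\pi}\|\le\frac{2\mathsf T_{\rm drop}+8}n\|h_0-h\|.$$
*The term containing $\mathsf T_{\rm drop}$ can be omitted when $n>2\|h_0-h\|/\Delta$.*

For comparison, the standard bound for Halpern iteration with the exact shift $\rho^\star$ is $8\|h_0-h\|/(n+1)$ (see Bravo et al. [2026, Section 1.1]). Estimating the gain thus leaves the leading constant unchanged.

## 4 Discounted value iteration

### 4.1 Barriers around zero

The two barriers need not be translates of one vector. This freedom accounts for the second expression in (3).

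**Lemma 4.1.** *There is a barrier pair with $\ell\le0\le u$ and width at most $M$.*

By Theorem 3.2, Algorithm 1 started from $h_0=0$ therefore has Bellman error at most $4M/n$ and suboptimality at most $(\mathsf T_{\rm drop}+4)M/n$. Zurek and Chen obtained a guarantee in terms of $M$ only for their discounted method.

### 4.2 Convergence of the discounted method

The following is Algorithm 3 of Zurek and Chen [2025], with the parameters used in their Theorem 4.5.

**Algorithm 2** (Warm-Start Halpern-Then-Picard). The input is an integer $n\ge2$, and $\gamma=1-1/n$.

1. Set $v_0=\mathcal T^{(n)}(0)$.
2. For $t=1,\dots,n-1$, set $v_t=\frac2{t+2}v_0+\frac t{t+2}\mathcal T_\gamma(v_{t-1})$.
3. Return $V=\mathcal T_\gamma(v_{n-1})$ and any policy $\widehat\pi$ that is greedy for $\gamma V$.

When $0\in B_0$, multiplication by $\gamma$ sends $B_n$ into $B_{n-1}$. Discounting thus plays the role of the shift, and the iterates again stay in $B_n$.

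**Theorem 4.2.** *For every $n\ge2$, the output of Algorithm 2 satisfies*
$$\|\rho^\star-\rho^{\widehat\pi}\|\le\frac{(\mathsf T_{\rm drop}+5)M}{n-1}.$$

This implies Proposition 1.2.

## 5 Conclusion and limitations

Both algorithms keep their Halpern iterates in one box, whose width controls the Bellman error and the gain lost by a greedy action. Identity (5) relies on the particular estimate $\widehat\rho$ and on exact evaluations of $\mathcal T$, so it does not replace a perturbation analysis for arbitrary estimates. We also do not treat the robust MDPs of Wang and Atia [2026]. We make no claim that our constants, or the dependence on $\mathsf T_{\rm drop}$, are optimal.

## A Guide to appendices

Appendix B credits the ideas that we reuse. Appendices C and D contain the entire proof of the main theorem and use nothing beyond Section 1.1. Appendix E proves the results of Section 4, on which the main theorem does not depend.

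## B Related work

**Multichain value iteration.** Both algorithms and the parameter $\mathsf T_{\rm drop}$ are due to Zurek and Chen [2025], as is the idea of controlling $\rho^\star-P_\pi\rho^\star$ by keeping the iterates near $n\rho^\star$. The second assertion of Lemma 2.1 is a version of their Lemma H.6. Inequality (7) below appears in the proof of their Lemma J.1. Lee and Ryu [2025] gave earlier multichain rates that depend on $1/\Delta$.

**Halpern iteration.** The method originates with Halpern [1967]. The weights $2/(t+2)$ and the recursion on increments come from Sabach and Shtern [2017]. Lemma 3.1 is only a rearrangement of their argument.

**Comparison arguments.** Trapping VI between translates of a solution is classical [Puterman, 1994, Theorem 9.4.1], and is related to the invariant half-lines of Kohlberg [1980]. A barrier pair gives sub- and super-invariant half-lines of the kind studied by Cannarsa et al. [2023]. Wang and Atia [2026] use barriers to study solvability of Bellman equations. Telescoping along a trajectory, as in Lemma 2.2, is the usual device in verification theorems, including theirs. To our knowledge, the use of (5) to remove the perturbation analysis is new.

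## C Proofs for the sensitivity analysis

*Proof of Lemma 2.1.* By (4), monotonicity, and the greediness of $\pi$,
$$\ell+(t+1)\rho^\star\le\mathcal T^\mu(\ell+t\rho^\star)\le\mathcal T(z)=\mathcal T^\pi(z)\le\mathcal T^\pi(u+t\rho^\star)\le u+\rho^\star+tP_\pi\rho^\star.$$
Since $P_\pi\rho^\star\le\rho^\star$, this places $\mathcal T(z)$ in $B_{t+1}$. Comparing the two ends gives $0\le t(\rho^\star-P_\pi\rho^\star)\le u-\ell$. ∎

*Proof of Lemma 2.2.* Set $\delta=\|\rho^\star-P_\pi\rho^\star\|$ and $\varepsilon=\|\mathcal T^\pi(z)-z-\rho^\star\|$. Since $\rho^\star-P_\pi\rho^\star\le\delta\chi_\pi$, for every $k\ge0$ we have
$$\rho^\star-P_\pi^k\rho^\star=\sum_{j<k}P_\pi^j(\rho^\star-P_\pi\rho^\star)\le\delta\,\mathsf T^\pi_{\rm drop}\mathbf 1.$$
Applying $P_\pi^k$ to the inequality $r_\pi\ge\rho^\star+z-P_\pi z-\varepsilon\mathbf 1$ therefore gives
$$P_\pi^kr_\pi\ge\rho^\star-(\delta\,\mathsf T^\pi_{\rm drop}+\varepsilon)\mathbf 1+P_\pi^kz-P_\pi^{k+1}z.$$
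Average over $0\le k<N$. The last two terms contribute $(z-P_\pi^Nz)/N$, which tends to zero. Hence $0\le\rho^\star-\rho^\pi\le(\delta\,\mathsf T^\pi_{\rm drop}+\varepsilon)\mathbf 1$. ∎

## D Proofs for undiscounted value iteration

*Proof of Lemma 3.1.* The recursion says that $t(\mathcal L(z_{t-1})-z_0)=(t+2)(z_t-z_0)$. Using it at $t$ and at $t+1$, for $1\le t<m$, we obtain
$$\begin{aligned}
t(t+1)\big(\mathcal L(z_t)-\mathcal L(z_{t-1})\big)&=t(t+3)(z_{t+1}-z_0)-(t+1)(t+2)(z_t-z_0)\\
&=(t+1)(t+2)(z_{t+1}-z_t)-2(z_{t+1}-z_0).
\end{aligned}$$
By nonexpansiveness, $d_t=t(t+1)\|z_t-z_{t-1}\|$ satisfies $d_{t+1}\le d_t+2W$. Since $d_1\le2W$, it follows that $d_m\le2mW$. ∎

*Proof of Theorem 3.2.* Because $h_0\in B_0$, the point $w=h_0+n\rho^\star$ lies in $B_n$. So does $z_0$, by $n$ applications of Lemma 2.1. If $1\le t\le n$ and $z_{t-1}\in B_n$, the same lemma gives $\mathcal T(z_{t-1})-\rho^\star\in B_n$. Then (5) expresses $z_t$ as a convex combination of points of $B_n$. By induction, $w,z_0,\dots,z_n$ all lie in $B_n$, so they are within distance $W$ of one another.

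At $t=n$, identity (5) reads $(n+2)z_n=z_0+w+n(\mathcal T(z_{n-1})-\rho^\star)$. Consequently
$$\mathcal T(z_n)-z_n-\rho^\star=\big(\mathcal T(z_n)-\mathcal T(z_{n-1})\big)+\frac{z_n-z_0}n+\frac{z_n-w}n.$$
By Lemma 3.1 with $\mathcal L=\mathcal T-\widehat\rho$, the first term has norm at most $\|z_n-z_{n-1}\|\le2W/(n+1)$. Each of the other two has norm at most $W/n$. This proves the first bound.

Since $z_n\in B_n$, Lemma 2.1 gives $\|\rho^\star-P_{\widehat\pi}\rho^\star\|\le W/n$. Lemma 2.2 with $z=z_n$ now gives the second bound. Finally, if $W/n<\Delta$, then $\widehat\pi$ uses no gain-dropping action, so $\mathsf T^{\widehat\pi}_{\rm drop}=0$. ∎

*Proof of Corollary 3.3.* Take $\ell=h+\min(h_0-h)\mathbf 1$ and $u=h+\max(h_0-h)\mathbf 1$. Then $\ell$ solves (1), $u$ solves (2), and $\ell\le h_0\le u$. They form a barrier pair of width $\|h_0-h\|_{\rm sp}\le2\|h_0-h\|$. ∎

## E Proofs of the discounted results

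*Proof of Lemma 4.1.* The preceding proof with $h_0=0$ gives a pair of width $\|h\|_{\rm sp}$. It remains to construct a pair for the second expression in (3).

We use the discounted optimality equation [Puterman, 1994, Section 6.2] with reward $\chi$. It states that, for $0\le\lambda<1$, the entrywise maximum $\tau_\lambda=\max_\pi\sum_k\lambda^kP_\pi^k\chi_\pi$ satisfies $\tau_\lambda(s)=\max_a\{\chi(s,a)+\lambda P_{sa}\tau_\lambda\}$. The vector $\tau_\lambda$ is nondecreasing in $\lambda$, and its entries are at most $\mathsf T_{\rm drop}$. Its limit $\tau$ as $\lambda\uparrow1$ therefore satisfies
$$0\le\tau\le\mathsf T_{\rm drop}\mathbf 1,\qquad P_{sa}\tau\le\tau(s)-\chi(s,a).\tag{6}$$

Let $H=\|h^{\pi^\star}\|_{\rm sp}$ and $g=h^{\pi^\star}-(\min h^{\pi^\star})\mathbf 1$. Then $g$ solves (1) and $0\le g\le H\mathbf 1$. For every pair $(s,a)$,
$$r(s,a)+P_{sa}g\le\rho^\star(s)+g(s)+(1+H)\chi(s,a).\tag{7}$$
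When $\chi(s,a)=0$ this follows from (1). When $\chi(s,a)=1$ it holds because the left side is at most $1+H$.

Set $\ell=g-H\mathbf 1\le0$ and $u=g+(1+H)\tau\ge0$. The vector $\ell$ solves (1). Adding $1+H$ times the last inequality of (6) to (7) shows that $\mathcal T(u)\le u+\rho^\star$. So $(\ell,u)$ is a barrier pair of width at most $H+(1+H)\mathsf T_{\rm drop}$. ∎

*Proof of Theorem 4.2.* Use the pair from Lemma 4.1, whose width is $W\le M$. Since $\ell\le\gamma\ell$, $\gamma u\le u$ and $\gamma n=n-1$, we have $\gamma B_n\subseteq B_{n-1}$. Lemma 2.1 then gives $\mathcal T_\gamma(B_n)\subseteq B_n$. As $0\in B_0$, both $n\rho^\star$ and $v_0$ lie in $B_n$. By convexity, so do $v_1,\dots,v_{n-1}$ and $V$.

The last Halpern step and Lemma 3.1 give
$$\|V-v_{n-1}\|=\Big\|\mathcal T_\gamma(v_{n-1})-\mathcal T_\gamma(v_{n-2})+\frac{2(v_{n-1}-v_0)}{n-1}\Big\|\le\frac{2W}n+\frac{2W}{n-1}\le\frac{4W}{n-1}.$$
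Hence $\|\mathcal T_\gamma(V)-V\|\le\gamma\|V-v_{n-1}\|\le4W/n$.

The policy $\widehat\pi$ is greedy for $z=\gamma V\in B_{n-1}$, and
$$\|\mathcal T(z)-z-\rho^\star\|=\Big\|\mathcal T_\gamma(V)-V+\frac{V-n\rho^\star}n\Big\|\le\frac{5W}n.$$
Lemmas 2.1 and 2.2 now yield
$$\|\rho^\star-\rho^{\widehat\pi}\|\le\frac{\mathsf T_{\rm drop}W}{n-1}+\frac{5W}n\le\frac{(\mathsf T_{\rm drop}+5)M}{n-1}.\qquad∎$$
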